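# Sliding and Singular Optimal Controls under Rough Perturbations of the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A term $\langle a(t),x\rangle$ is added to the running cost of a free-endpoint optimal control problem. The control set is a compact metric space, and the data are measurable in time with Lipschitz state derivatives. If $a$ is a Brownian or fractional Brownian motion of any nonzero amplitude, then almost surely no relaxed minimizer slides, and an optimal control exists without any convexity assumption. For Gaussian Schauder series with level-dependent variances, existence holds almost surely in every such problem exactly when the paths are not absolutely continuous. For analytic data, a semialgebraic control set and dynamics injective in the control, fractional Brownian noise also removes every optimal control that is singular in the sense of Pontryagin's maximum principle.

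## 1. Introduction

We study how rough a perturbation of the cost has to be in order to remove singular optimal controls.

Lou [12] obtained second-order necessary conditions for control sets without linear structure by differentiating the cost along the segments $(1-\alpha)\delta_{\bar u}+\alpha\delta_u$. For related conditions see [9], [10], [11], [16]. His conditions carry information only when the Hamiltonian has several maximizers on a set of times of positive measure. Such ties are known to survive small smooth perturbations. The same is true of sliding regimes, in which a relaxed minimizer mixes different velocities and an ordinary minimizer may fail to exist.

The hypotheses of [12], however, ask for no regularity in time. Do these phenomena survive small perturbations within that class? We consider the simplest perturbation,
$$f^0(t,x,u)\ \longrightarrow\ f^0(t,x,u)+\langle a(t),x\rangle ,$$
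with $a$ continuous. It does not involve the control, so it makes sense for any control set and leaves the nonconvexity of the problem unchanged.

For free-endpoint problems with a compact metric control set, and data that are measurable in $t$ and $C^{1,1}$ in $x$, we prove the following.

- If $a$ is a fractional Brownian motion of any Hurst index in $(0,1)$, then almost surely no strong local minimizer of the relaxed problem slides, and an ordinary optimal control exists (Theorem 4.4). A closed terminal constraint is allowed when $f=A(t)x+b(t,u)$.
- For Gaussian Schauder series with level-dependent variances, almost sure existence holds in all these problems if and only if the paths are almost surely not absolutely continuous (Theorem 5.1).
- If the data are analytic, the control set is semialgebraic and $f(t,x,\cdot)$ is injective, then under fractional Brownian noise, almost surely, the maximizer of the Hamiltonian is unique at almost every time along every strong local minimizer (Theorem 6.2).

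Existence without convexity is classical under linearity or concavity in the state ([14], [4]). Cellina and Mariconda [5] proved it for a dense set of potentials $g$ in scalar problems $\int[g(x)+h(\dot x)]\,dt$. The generic results of Zaslavski [17] and of Domínguez Corella and Wachsmuth [7] use perturbations that depend on the control. Bressan and Staicu [2] obtained extremal solutions of differential inclusions by maximizing the velocity in a Brownian direction. In our problem the direction being maximized is the adjoint state, which remains Lipschitz. The maximum condition and the adjoint equation then do not exclude sliding (Remark 3.1), and the second-order condition is what rules it out.

The method is easiest to see for a smooth function $\varphi$ on a compact convex set. Put $V(a)=\min_x[\varphi(x)+\langle a,x\rangle]$. Suppose that a minimizer $x_a$ can be moved both ways along a vector $X$, and that $\langle D^2\varphi(x_a)X,X\rangle\le q$ with $q>0$. Wherever $V$ is twice differentiable,
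$$-\langle D^2V\theta,\theta\rangle\ \ge\ \langle\theta,X\rangle^2/q. \tag{1.1}$$
If $a$ has an independent Gaussian component of standard deviation $s$ along $\theta$, integration by parts gives
$$\mathbb E\big[-\langle D^2V\theta,\theta\rangle\big]\le s^{-1}\big(\mathbb E\langle\theta,x_a\rangle^2\big)^{1/2}. \tag{1.2}$$
Playing concavity in a random field against an a priori bound is an idea familiar from disordered systems [1].

A sliding arc offers two-sided directions at every time scale $\ell$. Take for $\theta$ an oscillation of height $1$ and width $\ell$. Then $\langle\theta,X\rangle$ has order $\ell^2$, and $\langle\theta,x_a\rangle=O(\ell^2)$. The obvious bound for $q$ has order $\ell^2$, but the second-order necessary condition improves it to $\ell^3$ on average. Thus (1.1) and (1.2) conflict when $s\gg\ell$.

Section 2 sets up the two-sided variations, and Section 3 proves the improved bound. Existence is established in Section 4 and its sharpness in Section 5. Section 6 treats singular controls in the sense of the maximum principle.

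## 2. Two-Sided Linearization of Optimal Control Problems

Consider the system
$$\dot x(t)=f(t,x(t),u(t))\ \text{ in }[0,T],\qquad x(0)=x_0,\qquad x(T)\in\Sigma\subseteq\mathbb R^n, \tag{2.1}$$
and, for $a\in C([0,T];\mathbb R^n)$, the cost
$$J_a(u)=\int_0^T\big[f^0(t,x(t),u(t))+\langle a(t),x(t)\rangle\big]\,dt. \tag{2.2}$$
Here $u$ belongs to the set $\mathcal U_{ad}$ of measurable maps $[0,T]\to U$.

Let $\mathcal R$ be the set of relaxed controls, that is, measurable maps $\sigma$ from $[0,T]$ to the probability measures on $U$. A measure written in place of the control argument means integration against that measure. This defines the trajectory $x_\sigma$ and the cost $J_a(\sigma)$. We call $\sigma$ *feasible* if $x_\sigma(T)\in\Sigma$. Our assumptions are:

**(S1)** $U$ is a compact metric space.

**(S2)** $\mathbf f=(f^0,f)$ is measurable in $t$, continuous in $(x,u)$ and differentiable in $x$, and $|f|\le L(1+|x|)$. For $x$ in any bounded set, $\mathbf f$ and $\mathbf f_x$ are bounded and Lipschitz in $x$, uniformly in $(t,u)$.

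**(S3)** $\Sigma$ is closed and a feasible relaxed control exists. Either $\Sigma=\mathbb R^n$, or $f(t,x,u)=A(t)x+b(t,u)$.

We use the following standard facts [15]. The trajectories are uniformly bounded and uniformly Lipschitz. The set $\mathcal R$ is compact and metrizable in the weak-star topology of $L^1(0,T;C(U))^*$, and $\mathcal U_{ad}$ is dense in it. The maps $\sigma\mapsto x_\sigma\in C([0,T];\mathbb R^n)$ and $J_a$ are continuous.

A feasible $\sigma$ is a *local minimizer* if it minimizes $J_a$ among the feasible relaxed controls whose trajectories lie in some uniform neighbourhood of $x_\sigma$. We call $\sigma$ *pure* if, for almost every $t$, the function $\mathbf f(t,x_\sigma(t),\cdot)$ is constant on the support of $\sigma(t)$. Otherwise we say that $\sigma$ *slides*.

Fix $\sigma\in\mathcal R$ and $i\in\{1,\dots,n\}$, and write $x=x_\sigma$. Put
$$\vartheta(t,v)=f^i(t,x(t),v)-f^i(t,x(t),\sigma(t)),\qquad \nu(t)=\vartheta(t,\cdot)\,\sigma(t). \tag{2.3}$$
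The function $\vartheta$ is bounded and $\nu(t)$ has total mass zero. Hence, for $\eta\in L^\infty(0,T)$,
$$\sigma_\varepsilon=\sigma+\varepsilon\eta\nu$$
is a relaxed control for all small $\varepsilon$ of either sign. Denote its trajectory by $x_\varepsilon$. The vector $G(t)=f(t,x(t),\nu(t))$ satisfies
$$G^i(t)=\int_U\vartheta(t,v)^2\,\sigma(t)(dv)\ge0. \tag{2.4}$$
Let $A(t)$ be the Jacobian matrix of $f(t,\cdot,\sigma(t))$ at $x(t)$, and let $\dot\Phi=A\Phi$ with $\Phi(0)$ the identity. Set
$$g=\Phi^{-1}G,\qquad y(t)=\int_0^t g\eta\,ds,\qquad X=\Phi y .$$
Then $\dot X=AX+G\eta$. We call $\eta$ *closed* if $y(T)=0$.

**Lemma 2.1.** *Assume (S1)–(S3) and let $\sigma$ be a local minimizer. There are $F\in L^\infty(0,T;\mathbb R^n)$ and $C_0\ge0$ such that the form*
$$Q(\eta)=\int_0^T\big[\eta\langle F,y\rangle+C_0|y|^2\big]\,dt \tag{2.5}$$
*has the following property. For every closed $\eta$ and all small $|\varepsilon|$, the control $\sigma_\varepsilon$ is feasible, and*
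$$\|x_\varepsilon-x-\varepsilon X\|_\infty=O(\varepsilon^2),\qquad 0\le J_a(\sigma_\varepsilon)-J_a(\sigma)\le\varepsilon^2Q(\eta)+O(|\varepsilon|^3). \tag{2.6}$$
*In particular, $Q(\eta)\ge0$ for every closed $\eta$.*

**Proof.** Gronwall's inequality gives $x_\varepsilon-x=O(\varepsilon)$. So $r=x_\varepsilon-x-\varepsilon X$ satisfies $\dot r=Ar+O(\varepsilon^2)$ and $r(0)=0$, which proves the first estimate. If $f=A(t)x+b(t,u)$, then $r=0$ and $x_\varepsilon(T)=x(T)$. Thus $\sigma_\varepsilon$ is feasible in both cases of (S3).

Put $H(t,x,u,\psi)=\langle\psi,f(t,x,u)\rangle-f^0(t,x,u)$, and let
$$\dot\psi=-H_x(t,x(t),\sigma(t),\psi)+a(t),\qquad\psi(T)=0. \tag{2.7}$$
We omit the arguments $t$ and $\psi(t)$. Writing $f^0=\langle\psi,f\rangle-H$ and integrating by parts, we obtain
$$J_a(\sigma_\varepsilon)-J_a(\sigma)=-\int_0^T\big[H(x_\varepsilon,\sigma)-H(x,\sigma)-\langle H_x(x,\sigma),x_\varepsilon-x\rangle\big]dt-\varepsilon\int_0^T\eta H(x_\varepsilon,\nu)\,dt .$$
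Since $H_x$ is Lipschitz in $x$, the right side is at most
$$-\varepsilon\int_0^T\eta H(x,\nu)\,dt+\varepsilon^2Q(\eta)+O(|\varepsilon|^3),$$
with $F=-\Phi^\top H_x(x,\nu)$ and $C_0$ independent of $\eta$. The left side is nonnegative for both signs of $\varepsilon$, so the linear term vanishes. ∎

Suppose that $\mathbf f$ is $C^2$ in $x$, and replace $C_0|y|^2$ by the exact term $-\frac12\langle H_{xx}X,X\rangle$. Then $Q\ge0$ is the condition of [12, Theorem 4.1], with $\eta\nu$ in place of $\delta_u-\delta_{\bar u}$. The difference is that $\eta$ may now change sign.

## 3. A Consequence of the Second-Order Necessary Condition

Nonnegativity of $Q$ forces an upper bound for $Q$ on short intervals. The proof adapts to measurable coefficients the storage function argument of singular linear-quadratic theory ([13], [6]). Identity (3.3) below is a form of Goh's condition [11].

**Lemma 3.1.** *Let $F,g\in L^\infty(0,T;\mathbb R^n)$ and $C_0\geq 0$, and suppose that the form (2.5) is nonnegative for closed $\eta$. Then there is a finite set $Z$ with the following property. On every interval $[t_0,t_1]\subset(0,T)\setminus Z$ there is a strictly increasing real function $m$ such that*
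$$Q(\eta)\le(s'-s)^2\big(m(s')-m(s)\big) \tag{3.1}$$
*whenever $\eta$ is closed, $|\eta|\le1$, and $\eta$ vanishes outside $[s,s']\subseteq[t_0,t_1]$.*

**Proof.** The subspaces
$$Y^-(t)=\Big\{\int_0^tg\eta\,ds:\eta\in L^\infty\Big\},\qquad Y^+(t)=\Big\{\int_t^Tg\eta\,ds:\eta\in L^\infty\Big\}$$
are monotone in $t$, hence locally constant outside a finite set $Z$. On $[t_0,t_1]$ their intersection is a fixed subspace $Y$. For $t_0\le s<s'\le t_1$ we have $\int_s^{s'}g\eta\in Y^-(s')\cap Y^+(s)=Y$. In particular, $g(t)\in Y$ almost everywhere on $[t_0,t_1]$.

For $t\in[t_0,t_1]$ and $\xi\in Y$, define
$$\pi_t(\xi)=\inf\Big\{\int_t^T\big[\eta\langle F,y\rangle+C_0|y|^2\big]ds:\ \dot y=g\eta,\ y(t)=\xi,\ y(T)=0\Big\}.$$
Competitors exist because $\xi\in Y^+(t)$. Because $\xi\in Y^-(t)$, one fixed control on $[0,t]$ extends each of them to a closed variation. So $Q\ge0$ implies that $\pi_t(\xi)$ is finite.

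The map $(\eta_1,\eta_2)\mapsto(\eta_1+\eta_2,\eta_1-\eta_2)$ is a bijection from the pairs of competitors for $(\xi_1,\xi_2)$ to those for $(\xi_1+\xi_2,\xi_1-\xi_2)$. Hence $\pi_t$ satisfies the parallelogram law. Now choose one competitor depending linearly on $\xi$. The others differ from it by the elements of a fixed subspace. This exhibits $\pi_t$ as a quadratic form plus a finite concave function, so $\pi_t$ is continuous. Therefore $\pi_t(\xi)=\langle P(t)\xi,\xi\rangle$ for a symmetric operator $P(t)$ on $Y$.

Using the constant control $\eta=\lambda$ on $[s,s']$, we get
$$\pi_s(\xi)\le\int_s^{s'}\big[\lambda\langle F,y\rangle+C_0|y|^2\big]dt+\pi_{s'}(y(s')),\qquad y(t)=\xi+\lambda\int_s^tg. \tag{3.2}$$
For $\lambda=0$ this says that $\pi_t(\xi)+C_0t|\xi|^2$ is nondecreasing in $t$. Thus $P$ has bounded variation on $[t_0,t_1]$.

Let $s$ be a point of differentiability of $P$ and a Lebesgue point of $F$ and $g$. Dividing (3.2) by $s'-s$ and letting $s'\downarrow s$ gives
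$$0\le\lambda\langle F(s)+2P(s)g(s),\xi\rangle+C_0|\xi|^2+\langle\dot P(s)\xi,\xi\rangle .$$
Since $\lambda\in\mathbb R$ is arbitrary,
$$\langle F(t),\xi\rangle=-2\langle P(t)g(t),\xi\rangle\qquad\text{for all }\xi\in Y,\ \text{a.e. }t\in[t_0,t_1]. \tag{3.3}$$

Finally, let $\eta$ be as in the statement. Then $y$ takes values in $Y$ and vanishes outside $(s,s')$. By (3.3),
$$\int_s^{s'}\eta\langle F,y\rangle\,dt=-2\int_s^{s'}\langle P(t)\dot y,y\rangle\,dt=-2\int_s^{s'}\big\langle(P(t)-P(s))\dot y,y\big\rangle\,dt .$$
Moreover, $|\dot y|\le\|g\|_\infty$ and $|y|\le\|g\|_\infty(s'-s)$. So (3.1) holds with
$$m(t)=2\|g\|_\infty^2\operatorname{Var}(P;[t_0,t])+(C_0\|g\|_\infty^2+1)\,t. \qquad ∎$$

**Remark 3.1.** Take $U=\{-1,1\}^2$, $f=u$ and $f^0=\frac12(x^1u^2-x^2u^1)$. The two switching functions have derivatives $u^2+a^1$ and $a^2-u^1$. For every continuous $a$ with $|a|<1$, both can be kept at zero by mixing controls with mean $(a^2,-a^1)$. So the adjoint equation and the maximum condition admit sliding arcs however rough $a$ is.

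## 4. Almost Sure Existence of Optimal Controls

Let $\mathcal D_j$ be the family of the $2^j$ dyadic subintervals of $[0,T]$ of length $\ell_j=2^{-j}T$. Let $\Lambda_I$ be the symmetric tent function of height $1$ supported on $I$. If $I_1,\dots,I_4$ are the consecutive quarters of $I$, put
$$w_I=\Lambda_{I_1}-\Lambda_{I_2}-\Lambda_{I_3}+\Lambda_{I_4},\qquad \chi_I(t)=\frac1{|I|}\int_0^tw_I\,ds .$$
All the $\chi_I$ are translates and dilates of one function. Each is supported on $I$, is nonzero almost everywhere there, and has mean zero. Also $|\chi_I|\le1$ and $|\dot\chi_I|\le1/|I|$. We will need the Bessel inequality
$$\sum_{j}\sum_{I\in\mathcal D_j}\frac1{|I|}\Big(\int_0^T\chi_I\phi\,dt\Big)^2\le3\|\phi\|_{L^2}^2. \tag{4.1}$$
To check it, consider the Gram matrix of the functions $|I|^{-1/2}\chi_I$. Its entries vanish unless the intervals are nested, and have modulus at most $(|I'|/|I|)^{3/2}$ when $I'\subseteq I$. Schur's test with weights $|I|^{1/2}$ bounds its norm by $3$.

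From now on $a$ is a random element of $C([0,T];\mathbb R^n)$, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. The roughness assumption is:

**(N)** There are numbers $s_j\ge0$ with $\sum_j4^js_j^2=\infty$ such that, whenever $s_j>0$, $I\in\mathcal D_j$ and $1\le i\le n$, one can write
$$a=a'+\zeta\,w_Ie_i,$$
where $\zeta$ is a centred normal variable of standard deviation at least $s_j$, independent of $a'$.

This property is preserved by multiplying $a$ by a nonzero constant and by adding a deterministic continuous function. By a fractional Brownian motion in $\mathbb R^n$ we mean one with independent, identically distributed components. Hurst index $\frac12$ gives Brownian motion.

**Lemma 4.1.** *A fractional Brownian motion of Hurst index $\gamma\in(0,1)$ satisfies (N), with $s_j=c\,2^{-j\gamma}$ for some $c>0$.*

**Proof.** A component $B$ has covariance
$$\mathbb E\,B(s)B(t)=c_\gamma\int_{\mathbb R}(e^{\mathrm is\tau}-1)(e^{-\mathrm it\tau}-1)|\tau|^{-2\gamma-1}d\tau .$$
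Also $w_I(t)=\frac1{2\pi}\int(e^{\mathrm it\tau}-1)\widehat w_I(\tau)\,d\tau$. Since $\widehat w_I(\tau)=O(\tau^{-2})$ and $\gamma<1$, scaling gives $\int|\widehat w_I|^2|\tau|^{2\gamma+1}d\tau=C|I|^{-2\gamma}<\infty$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_k\lambda_kw_I(t_k)\Big|\le C|I|^{-\gamma}\Big\|\sum_k\lambda_kB(t_k)\Big\|_{L^2}$$
for all finite sums. So there is $\xi$ in the closed linear span of $B$ with $\mathbb E\,\xi B(t)=w_I(t)$ and $\|\xi\|_{L^2}\le C|I|^{-\gamma}$. Put $\zeta=\xi/\|\xi\|_{L^2}^2$. Then $B-\zeta w_I$ is uncorrelated with $\zeta$, hence independent of it, and $\|\zeta\|_{L^2}\ge |I|^\gamma/C$. ∎

Fix $i$, and fix a closed ball $\mathcal B\subset C([0,T];\mathbb R^n)$ that contains a feasible trajectory. The function
$$V(a)=\min\{J_a(\sigma):\ \sigma\text{ feasible},\ x_\sigma\in\mathcal B\}$$
is concave and Lipschitz. With $\theta_I=w_Ie_i$, define the nonnegative Borel functions
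$$\Gamma_I(a)=\liminf_{k\to\infty}k^2\big[2V(a)-V(a+\theta_I/k)-V(a-\theta_I/k)\big],\qquad \Gamma_j=\sum_{I\in\mathcal D_j}\Gamma_I .$$
The next two lemmas correspond to (1.1) and (1.2). The first is deterministic.

**Lemma 4.2.** *Assume (S1)–(S3). Suppose that $V(a)$ is attained at a control $\sigma$ whose trajectory is interior to $\mathcal B$, and that the function $G^i$ in (2.4) is positive on a set of positive measure. Then $\liminf_{j\to\infty}\Gamma_j(a)>0$.*

**Proof.** The control $\sigma$ is a local minimizer, so Lemmas 2.1 and 3.1 apply. Choose $[t_0,t_1]\subset(0,T)\setminus Z$ and $\delta>0$ such that
$$E=\{t\in[t_0,t_1]:G^i(t)\ge\delta\}$$
has positive measure. Below, $j$ is large, $\ell=\ell_j$, and $c$ denotes positive constants independent of $j$ and of the intervals considered.

Call $K\in\mathcal D_{j-n}$ *good* if $K\subseteq[t_0,t_1]$ and $|K\setminus E|\le\ell/2$. By Lebesgue's density theorem, almost every point of $E$ lies in a good interval for all large $j$. Hence the number $N_j$ of good intervals is at least $c/\ell$.

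A good $K$ contains $2^n>n$ intervals of $\mathcal D_j$, while closedness imposes $n$ linear conditions. So there is a closed variation
$$\eta=\sum_{I'\in\mathcal D_j,\ I'\subset K}\lambda_{I'}\chi_{I'}$$
with all $|\lambda_{I'}|\le1$ and with $\lambda_I=1$ for some $I$. Writing $m(K)$ for the increment of $m$ over $K$, we have by (3.1)
$$Q(\eta)\le q:=4^n\ell^2m(K). \tag{4.2}$$

Since $X=O(\ell)$, integration by parts gives
$$\beta:=\int_0^T\langle\theta_I,X\rangle\,dt=-\ell\int_I\chi_I\dot X^i\,dt=-\ell\int_I\chi_I^2G^i\,dt+O(\ell^3).$$
Now $G^i\ge0$, and $E$ occupies at least half of $I$. As the common profile of the $\chi_I$ is nonzero almost everywhere, $\int_{I\cap E}\chi_I^2\,dt\ge c\ell$. Therefore
$$|\beta|\ge c\ell^2. \tag{4.3}$$

Use $\sigma_{\pm\varepsilon}$ as competitors for $V(a\pm\lambda\theta_I)$, with $\varepsilon=-\lambda\beta/(2q)$. Their trajectories lie in $\mathcal B$ for small $\lambda$. By (2.6),
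$$V(a+\lambda\theta_I)+V(a-\lambda\theta_I)-2V(a)\le2q\varepsilon^2+2\lambda\varepsilon\beta+O(|\lambda|^3)=-\frac{\beta^2}{2q}\lambda^2+O(|\lambda|^3).$$
Letting $\lambda\to0$ with $I$ fixed, we get $\Gamma_I\ge\beta^2/(2q)\ge c\ell^2/m(K)$. By the Cauchy–Schwarz inequality,
$$\Gamma_j\ge c\ell^2\sum_{K\text{ good}}\frac1{m(K)}\ge\frac{c\,\ell^2N_j^2}{m(t_1)-m(t_0)}\ge c. \qquad ∎$$

**Lemma 4.3.** *Assume (S1)–(S3) and (N). Then $\liminf_{j\to\infty}\Gamma_j(a)=0$ almost surely.*

**Proof.** We consider only levels with $s_j>0$. For $I\in\mathcal D_j$, let $d_I(a)$ be the right derivative of $V$ at $a$ in the direction $\theta_I$. Write $a=a'+\zeta\theta_I$ as in (N), and condition on $a'$.

The function $\varphi(r)=V(a'+r\theta_I)$ is concave and Lipschitz. Almost surely it is twice differentiable at $\zeta$, and then $d_I=\varphi'(\zeta)$ and $\Gamma_I=-\varphi''(\zeta)$. Let $\rho$ be the density of $\zeta$. Since $-\varphi''\,dr$ is the absolutely continuous part of the positive measure $-d\varphi'$,
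$$-\int\varphi''\rho\,dr\le-\int\rho\,d\varphi'=\int\rho'\varphi'\,dr\le\frac1{s_j}\Big(\int(\varphi')^2\rho\,dr\Big)^{1/2}.$$
Averaging over $a'$ gives $s_j\,\mathbb E\Gamma_I\le(\mathbb Ed_I^2)^{1/2}$. Summing over the $2^j$ intervals, we obtain
$$4^js_j^2\,(\mathbb E\Gamma_j)^2\le8^j\sum_{I\in\mathcal D_j}\mathbb Ed_I^2. \tag{4.4}$$

Let $x$ be any minimizing trajectory for $V(a)$. Then $V(a+\lambda\theta_I)\le V(a)+\lambda\int_0^T\langle\theta_I,x\rangle\,dt$ for all real $\lambda$. By differentiability, almost surely and for all the intervals considered,
$$d_I=\int_0^Tw_Ix^i\,dt=-|I|\int_0^T\chi_I\dot x^i\,dt .$$
So (4.1) yields
$$\sum_j8^j\sum_{I\in\mathcal D_j}d_I^2\le3T^3\|\dot x^i\|^2_{L^2},$$
and the right side is bounded by a deterministic constant. By (4.4), $\sum_j4^js_j^2(\mathbb E\Gamma_j)^2<\infty$. Since $\sum_j4^js_j^2=\infty$, we have $\liminf_j\mathbb E\Gamma_j=0$. The assertion follows from Fatou's lemma. ∎

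We can now prove the main result.

**Theorem 4.4.** *Assume (S1)–(S3) and (N). Almost surely, the following statements hold.*

*(i) Every local minimizer $\sigma\in\mathcal R$ of $J_a$ is pure. Moreover, for almost every $t$, the point $\mathbf f(t,x_\sigma(t),\sigma(t))$ is an extreme point of the convex hull of $\mathbf f(t,x_\sigma(t),U)$.*

*(ii) Problem (2.1)–(2.2) has an optimal control in $\mathcal U_{ad}$, and its cost equals the relaxed minimum.*

*(iii) Every minimizing sequence of feasible controls in $\mathcal U_{ad}$ has a subsequence whose trajectories converge strongly in $W^{1,1}$ to an optimal trajectory.*

**Proof.** Consider the closed balls with rational radii and centres in a countable dense set, discarding those that contain no feasible trajectory. Almost surely, Lemma 4.3 holds for all these balls and all $i$. Fix such a realization of $a$.

(i) A local minimizer $\sigma$ minimizes over one of these balls, with $x=x_\sigma$ in its interior. By Lemma 4.2 and (2.4), $f(t,x(t),\cdot)$ is constant on the support of $\sigma(t)$ for almost every $t$.

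Now use (2.3) with $f^0$ in place of $f^i$, and take $\eta=1$. The trajectory does not change, while the cost changes by $\varepsilon\int_0^T\int_U\vartheta^2\,d\sigma(t)\,dt$. This integral must vanish, so $\sigma$ is pure.

Next consider the pairs $(t,\mu)$, with $\mu$ a probability measure on $U$, for which $\mathbf f(t,x(t),\cdot)$ has mean $\mathbf f(t,x(t),\sigma(t))$ and positive variance under $\mu$. They form a product-measurable set. Its projection is exactly the set of times at which extremality fails. By the measurable projection and selection theorems [3, Ch. III], this projection is measurable and admits a measurable selection $\mu(t)$. If it had positive measure, replacing $\sigma$ by $\mu$ on it would give a sliding control with the same trajectory and cost. That control would be a local minimizer, which is impossible.

(ii) A global relaxed minimizer $\sigma$ exists by compactness, and it is pure by (i). Filippov's lemma gives $u\in\mathcal U_{ad}$ with $\mathbf f(t,x_\sigma(t),u(t))=\mathbf f(t,x_\sigma(t),\sigma(t))$ almost everywhere. This control has the same trajectory and cost as $\sigma$.

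(iii) By (ii), a subsequence $u_k$ converges in $\mathcal R$ to a relaxed minimizer $\sigma$, and the trajectories $x_k$ converge uniformly to $x=x_\sigma$. By purity,
$$\int_0^T|f(t,x,u_k)-\dot x|\,dt\longrightarrow\int_0^T\!\!\int_U|f(t,x,v)-\dot x|\,\sigma(t)(dv)\,dt=0 .$$
Since $|\dot x_k-f(t,x,u_k)|\le C|x_k-x|$, we get $\dot x_k\to\dot x$ in $L^1$. ∎

**Remark 4.1.** If $U$ is a compact convex subset of a Euclidean space and $\mathbf f$ is affine and injective in $u$, then (i) is a bang-bang principle: optimal controls take extreme values of $U$ almost everywhere.

**Remark 4.2.** Fix $\gamma_0\in(0,1)$, and apply the theorem to $B/k$, $k=1,2,\dots$, where $B$ is a fractional Brownian motion of index greater than $\gamma_0$. Its paths belong to $C^{\gamma_0}$. So every problem satisfying (S1)–(S3) has an optimal control for some deterministic $a$ of arbitrarily small $C^{\gamma_0}$ norm.

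**Remark 4.3.** The restriction on terminal constraints in (S3) cannot be dropped. For $\dot x^1=u\in\{-1,1\}$, $\dot x^2=(x^1)^2$ and $x(0)=x(T)=0$, the only feasible relaxed control is $\frac12(\delta_{-1}+\delta_1)$.

## 5. Sharpness of the Roughness Condition

For a control $\bar u$ with trajectory $\bar x$ and adjoint state $\bar\psi$ given by (2.7), let $\overline U(t)$ be the set of maximizers of $H(t,\bar x(t),\cdot,\bar\psi(t))$, as in [12]. When $\Sigma=\mathbb R^n$, the maximum principle states that a strong local minimizer satisfies $\bar u(t)\in\overline U(t)$ almost everywhere.

A version of Bolza's classical example shows that absolutely continuous perturbations are not enough.

**Example 1.** Let $x_0=0$, $\Sigma=\mathbb R^n$, $f=ue_1$ and $f^0=\frac\kappa2(x^1)^2$, with $U=\{-1,1\}$ or $U=[-1,1]$. Suppose that $a$ is absolutely continuous and
$$|a^1(0)|+\int_0^T|\dot a^1|\,dt<\kappa T. \tag{5.1}$$
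Let $\bar u$ be optimal and put $p=\bar\psi^1$. Then $\dot p=\kappa\bar x^1+a^1$ and $p(T)=0$, and $\bar u=\operatorname{sgn}p$ where $p\ne0$.

Let $(s,s')$ be a component of $\{t\in(0,T):p(t)>0\}$. Then $\dot p(s')\le0$. Also $\dot p(s)\ge0$ if $s>0$, while $\dot p(0)=a^1(0)$. Integrating $\ddot p=\kappa+\dot a^1$ gives
$$\kappa(s'-s)\le\int_s^{s'}|\dot a^1|\,dt+|a^1(0)|\,\mathbf 1_{\{s=0\}} .$$
The same bound holds on the components of $\{p<0\}$. Almost everywhere on $\{p=0\}$ we have $\ddot p=0$, so $\kappa|\bar u|=|\dot a^1|$ there. Adding these contributions and using (5.1), we find
$$\int_0^T|\bar u|\,dt<T .$$
For $U=\{-1,1\}$ this is impossible, so no optimal control exists. For $U=[-1,1]$ an optimal control exists by convexity, and $\overline U(t)=U$ on a set of positive measure.

Now let $\xi_I$ be independent standard normal vectors in $\mathbb R^n$. Let $c_j\ge0$ satisfy $\sum_jc_j\sqrt{j+1}<\infty$, so that the Schauder series
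$$a=\sum_{j\ge0}c_j\sum_{I\in\mathcal D_j}\xi_I\Lambda_I \tag{5.2}$$
converges uniformly almost surely. The choice $c_j=\text{const}\cdot2^{-j/2}$ gives a Brownian bridge.

**Theorem 5.1.** *For the series (5.2), the following statements are equivalent.*

*(a) For every problem satisfying (S1) and (S2) with $\Sigma=\mathbb R^n$, the cost $J_a$ almost surely has a minimizer in $\mathcal U_{ad}$.*

*(b) Almost surely, $a$ is not absolutely continuous.*

*(c) $\sum_j4^jc_j^2=\infty$.*

**Proof.** If (b) fails, then (5.1) holds with positive probability for some $\kappa$. By Example 1, (a) fails.

The derivatives $\dot\Lambda_I$ are orthogonal, and $\|\dot\Lambda_I\|_{L^2}^2=4/|I|$. If (c) fails, then $a\in W^{1,2}$ almost surely, so (b) fails.

Suppose (c) holds. For $I\in\mathcal D_j$ with quarters $I_1,\dots,I_4$, put
$$\zeta=\tfrac14c_{j+2}\big(\xi^i_{I_1}-\xi^i_{I_2}-\xi^i_{I_3}+\xi^i_{I_4}\big).$$
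This variable has standard deviation $c_{j+2}/2$ and is independent of $a-\zeta w_Ie_i$. So (N) holds, and Theorem 4.4 gives (a). ∎

## 6. Singular Controls in the Sense of Pontryagin's Maximum Principle

Theorem 4.4 excludes the mixing of different velocities. It does not exclude a tie in the maximum condition in which only one maximizer is used. We now remove these ties under an additional assumption.

**(S4)** $U$ is a compact semialgebraic subset of a Euclidean space, $\mathbf f$ is real analytic on an open set containing $[0,T]\times\mathbb R^n\times U$, and $f(t,x,\cdot)$ is injective on $U$ for every $(t,x)$.

Finite sets, polytopes, balls and spheres are all allowed. We first record a property of the noise.

**Lemma 6.1.** *Let $a$ be a nonzero multiple of a fractional Brownian motion of index $\gamma\in(0,1)$. Almost surely, for almost every $t$, there is no unit vector $e$ such that*
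$$|\langle e,a(s)-a(t)\rangle|\le O(|s-t|)+o(1)\,|a(s)-a(t)| \tag{6.1}$$
*as $s\to t$ along a measurable set of density one at $t$.*

**Proof.** Fix $t<T$. For large $k$, put $b_k(r)=k^\gamma\big(a(t+r/k)-a(t)\big)$ and
$$Z_k(t)=\min_{|e|=1}\int_0^1\frac{|\langle e,b_k(r)\rangle|}{1+|b_k(r)|}\,dr .$$
By self-similarity and stationarity of increments, the law of $Z_k(t)$ does not depend on $k$. The vectors $b_k(1/n),b_k(2/n),\dots,b_k(1)$ have a joint density, so they are almost surely linearly independent. Hence $Z_k(t)>0$ almost surely.

For every $\delta>0$, Fatou's lemma bounds the probability that $Z_k(t)\to0$ by the common value of $\mathbb P(Z_k(t)<\delta)$. That probability is therefore zero. By Fubini's theorem, almost surely $Z_k(t)\not\to0$ for almost every $t$.

On the other hand, (6.1) gives $|\langle e,b_k(r)\rangle|\le Ck^{\gamma-1}+o(1)|b_k(r)|$ outside a set of $r$ of measure $o(1)$. This forces $Z_k(t)\to0$. ∎

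We also use the $C^1$ cell decomposition theorem for the o-minimal structure $\mathbb R_{\rm an}$ of globally subanalytic sets [8]. It has the following consequence. Suppose that $\mathcal N\subset\mathbb R^d\times\mathbb R^n$ is definable and that all its fibres $\{\alpha:(z,\alpha)\in\mathcal N\}$ have empty interior. Then $\mathcal N$ is a finite union of cells, on each of which
$$\alpha^i=\phi(z,\alpha^1,\dots,\alpha^{i-1}) \tag{6.2}$$
for some $i$ and some function $\phi$ that extends locally to a $C^1$ function on an open set. Indeed, a cell that is a graph in none of the last $n$ coordinates has open fibres.

**Theorem 6.2.** *Assume (S2), (S4) and $\Sigma=\mathbb R^n$. Let $a$ be a nonzero multiple of a fractional Brownian motion of index $\gamma\in(0,1)$. Then, almost surely, an optimal control exists, and every strong local minimizer $\bar u\in\mathcal U_{ad}$ of $J_a$ satisfies*
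$$\overline U(t)=\{\bar u(t)\}\qquad\text{a.e. }t\in[0,T].$$

**Proof.** Fix a realization for which Theorem 4.4 and Lemma 6.1 hold. Existence is Theorem 4.4(ii). Since $\mathcal U_{ad}$ is dense in $\mathcal R$ and the endpoint is free, $\delta_{\bar u}$ is a relaxed local minimizer. So Theorem 4.4(i) applies to it.

We suppress the arguments $(t,x,\psi)$ and define
$$\omega(u,v)=H_t(v)-H_t(u)+\langle H_x(v),f(u)\rangle-\langle H_x(u),f(v)\rangle .$$
Note that $\omega(u,v)=-\omega(v,u)$.

The function $h(s)=\max_{v\in U}H(s,\bar x(s),v,\bar\psi(s))$ is Lipschitz. For each $v\in\overline U(t)$, the function $H(s,\bar x(s),v,\bar\psi(s))$ touches $h$ from below at $s=t$. For almost every $t$, all these functions therefore have the same derivative at $t$. By (2.1) and (2.7), this means
$$\omega(\bar u(t),v)+\langle f(v)-f(\bar u(t)),a(t)\rangle=0\qquad\text{for all }v\in\overline U(t). \tag{6.3}$$

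Choose $R$ larger than the uniform norms of $\bar x$, $\bar\psi$ and $a$. Let $\mathcal N$ consist of the points $(t,x,\psi,\alpha)\in[0,T]\times[-R,R]^{3n}$ for which the set $M$ of maximizers of $H(t,x,\cdot,\psi)$ has more than one element and contains a point $u$ such that

1. $\mathbf f(t,x,u)$ is not the midpoint of two distinct points of $\mathbf f(t,x,U)$;
2. $\omega(u,v)+\langle f(v)-f(u),\alpha\rangle=0$ for all $v\in M$.

By (S4), $\mathcal N$ is definable in $\mathbb R_{\rm an}$. By Theorem 4.4(i) and (6.3), the point $(t,\bar x(t),\bar\psi(t),a(t))$ belongs to $\mathcal N$ for almost every $t$ at which $\overline U(t)$ is not a singleton.

We claim that every fibre of $\mathcal N$ over $(t,x,\psi)$ has empty interior. Suppose that one contains an open ball $O$. For each $\alpha\in O$ choose a point $u_\alpha\in M$ with properties 1 and 2. Adding the identities in property 2 for $(u_\alpha,u_{\alpha'})$ and $(u_{\alpha'},u_\alpha)$ gives
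$$\langle f(u_\alpha)-f(u_{\alpha'}),\alpha-\alpha'\rangle=0,\qquad\alpha,\alpha'\in O. \tag{6.4}$$
Fix affinely independent points $\alpha_0,\dots,\alpha_n\in O$. Subtracting (6.4) with $\alpha'=\alpha_0$ from (6.4) with $\alpha'=\alpha_k$ shows that $\langle f(u_\alpha),\alpha_k-\alpha_0\rangle$ is affine in $\alpha$. Hence $f(u_\alpha)$ is affine in $\alpha$. Since $H$ is constant on $M$, so is $\mathbf f(u_\alpha)$.

By property 1, this affine map is constant. By injectivity, $u_\alpha=u$ does not depend on $\alpha$. Take $v\in M\setminus\{u\}$. Then $f(v)\ne f(u)$, and property 2 confines $O$ to a hyperplane. This contradiction proves the claim.

Now suppose that $\overline U(t)$ is not a singleton on a set of positive measure. Then $(t,\bar x(t),\bar\psi(t),a(t))$ lies in a single cell of the form (6.2) for all $t$ in a set $E$ of positive measure. The curves $\bar x$ and $\bar\psi$ are Lipschitz. So the first-order expansion of $\phi$ gives (6.1) along $E$ at every density point $t\in E$, with $e$ proportional to the nonzero vector $e_i-\sum_{k<i}\phi_{\alpha^k}e_k$. This contradicts Lemma 6.1. ∎

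Under the hypotheses of Theorem 6.2, the set of singular controls in the sense of [12] thus consists of $\bar u$ alone, almost surely. Example 1 with $U=[-1,1]$ satisfies (S4), and shows that this fails for small Lipschitz perturbations. We do not know whether unused ties between different velocities also disappear under (S1) and (S2) alone. In that generality we have proved only the conclusions of Theorem 4.4.
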